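# Controller Synthesis without Replanning for Output-Controllable Multi-Agent Systems with Intermittent Communication and Metric Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a multi-agent system (MAS) in which a mobile *relay agent*, subject to a *metric temporal logic* (MTL) specification, supplies state information to dead-reckoning *explorers* with linear dynamics and bounded disturbances. Xu et al. guarantee approximate consensus on the assumption that every optimization in an online sequence is feasible. We replace this assumption by a necessary and sufficient offline condition. Suppose that the explorers' positions are controllable, that their inputs are unconstrained, and that messages are exchanged at sampling instants until the goal region takes over. If any centralized feedback strategy solves the synthesis problem, then one fixed relay trajectory with decentralized explorer controllers also solves it, with no greater worst-case relay effort. In particular, one successful run of the earlier algorithm can be replayed against every disturbance. We also determine the order of the *maximum dwell time* as the disturbance bound $\bar d$ tends to zero, unless the dominant observable modes include an undamped oscillation. For planar double integrators and a relay agent able to follow a sweep, this order is $\bar d^{-2/3}$, whereas the earlier condition allows $O(\log(1/\bar d))$.

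## I. Introduction

A robot without an absolute position sensor accumulates error until another agent corrects it. In the relay-explorer scheme of [2], one well-equipped relay agent travels among several such explorers while they move to a goal region. In [3], the authors express the deadlines for these visits in MTL, along with practical constraints such as recharging. They compute the relay inputs by mixed-integer programming, in the manner of [4]. Xu, Zegers, Wu, Phillips, Dixon and Topcu [1] extend the method to under-actuated explorers.

The main theorem of [1] is, to our knowledge, the strongest guarantee available for this problem. In the notation of Sections II and III, [1, Theorem 4] asserts weak satisfaction of the specification and approximate consensus under three hypotheses:

- **(H1)** Every optimization solved online is feasible.
- **(H2)** The estimation error bound $V_T$ satisfies $\|C\|V_T\le R-\eta$, so that no visit can miss.
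- **(H3)** The goal radius satisfies $\|C\|\Lambda_i(V_T)<R_f$ for every explorer $i$.

Hypothesis (H1) depends on disturbances that have not yet occurred. Each visit changes an explorer's predicted route, and the next optimization may then have no solution.

Terminal constraints give sufficient conditions for recursive feasibility in related temporal logic problems [5]–[7]. Reachable sets give safe intervals between measurements when a scheduled measurement does not depend on finding the agent [8]. Closest in spirit to our main result, Gagrani et al. [9] show that predetermined transmission times are optimal in a worst-case remote estimation problem; see also [10]. In the present problem the sensor has dynamics, and an attempted measurement can fail. Guaranteed sweeps for planar evaders of bounded speed, and the searcher speeds they require, are studied in [11], [12].

Building on [1], we combine information sets [13] with three classical control ideas: tubes around a nominal trajectory [14], deadbeat rejection of past disturbances [15], and control with a guide [16]. This paper improves [1, Theorem 4] as follows.

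(a) For explorers with controllable positions, we replace (H1)–(H3) by offline conditions that are necessary and sufficient, and show that a fixed relay trajectory loses nothing in worst-case effort (Theorem 4). The comparison includes all centralized strategies with sampled communication, even those that learn from failed visits.

(b) For such explorers, under (H2) and (H3), feasibility for one disturbance is enough for all disturbances, with an explicit completion time (Corollary 1).

(c) We give matching lower and upper bounds on the order of the maximum dwell time for small disturbances (Theorems 1 and 2). They cover all explorers with an exponentially unstable observable mode, and all explorers with no undamped observable oscillation.

Results (a) and (b) add a correction term to the explorers' inputs, which are unconstrained here as in [1]. Position controllability is not assumed in [1], but it holds in [3] and in the case study of [1], and Theorem 4 is false without it. We close by evaluating our conditions on that case study.

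## II. Problem Formulation

### A. Agent Dynamics

As in [1], the relay agent has index $0$, the explorers have indices $i\in F\triangleq\{1,\dots,Q\}$, and

$$\dot x_0=A_0x_0+B_0u_0,\quad y_0=C_0x_0,\qquad \dot x_i=Ax_i+Bu_i+d_i,\quad y_i=Cx_i. \tag{1}$$

Here $x_i\in\mathbb R^m$, the positions $y_0,y_i$ lie in $\mathbb R^z$, $C\ne0$, and $(A,B)$ is stabilizable. Initial states are known. A disturbance is *admissible* if it is measurable and $\|d_i(t)\|\le\bar d_i$; this includes the continuous disturbances of [1]. All norms are Euclidean or induced Euclidean.

Let $t[j]=jT_s$, and let a superscript $j$ denote a value at $t[j]$. The relay input is held constant over each sampling period. With $\bar A\triangleq e^{AT_s}$,

$$x_i^{j+1}=\bar Ax_i^j+v_i^j+w_i^j. \tag{2}$$

The *effect* $v_i^j$ of the input lies in the controllable subspace $\mathcal R$ of $(A,B)$. Conversely, each $v\in\mathcal R$ is the effect of the input
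$$(\mathcal Lv)(t)\triangleq B^{\mathrm T}e^{A^{\mathrm T}(t[j+1]-t)}\Gamma^+v,$$
where $\Gamma^+$ is the pseudoinverse of the controllability Gramian over one period.

The terms $w_i^j$ range independently over $W_i\triangleq W_i(T_s)$, where
$$W_i(t)\triangleq\Big\{\int_0^te^{A(t-s)}d_i(s)\,ds:\ d_i\text{ admissible}\Big\}.$$
These compact sets increase with $t$. Maximizing linear functionals over them gives

$$r_i(t)\triangleq\max_{w\in W_i(t)}\|Cw\|=\bar d_i\max_{\|c\|=1}\int_0^t\|e^{A^{\mathrm T}s}C^{\mathrm T}c\|\,ds. \tag{3}$$

**Assumption 1.** The positions are controllable: $\mathcal R+\ker C=\mathbb R^m$.

This holds whenever $(A,B)$ is controllable. It provides a projection $\Pi$ onto $\mathcal R$ with $C(I-\Pi)=0$.

### B. Communication

The goal region $G$ is the closed ball of radius $R_f$ about $Cx_g$, and $R$ is the communication radius. Fix a deadline $H\ge1$ and let

$$S^j\triangleq\{x:\ \|Cx-y_0^j\|\le R\ \text{ or }\ Cx\in G\}. \tag{4}$$

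At index $j\in\{1,\dots,H\}$, explorer $i$ is *serviced* if $x_i^j\in S^j$. Its *message* is $x_i^j$ if it is serviced and silence otherwise. From time $t[H+1]$ on, the goal region gives continuous feedback to the explorers inside it, as in [1, Remark 2]. The parameter $\eta\in[0,R)$ is a tolerance on the relay agent's position.

### C. Approximate Consensus

For $k>0$, let $P\succ0$ solve $A^{\mathrm T}P+PA-2PBB^{\mathrm T}P+kI=0$. From time $t[H+1]$ on, each explorer uses the controller of [1],

$$u_i=B^{\mathrm T}Pe_i,\qquad e_i\triangleq x_g-x_i. \tag{5}$$

Let $\Omega_i$ be the set of states from which (5) keeps $y_i$ in $G$ forever, for every admissible disturbance.

**Definition 1.** The *capture condition* holds if, for each $i$ and each state $x$ that explorer $i$ can reach at index $H$ under some input and admissible disturbance, there is $v\in\mathcal R$ with $\bar Ax+v+W_i\subseteq\Omega_i$.

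For controllable $(A,B)$, this says only that $\Omega_i$ contains a translate of $W_i$. Unlike (H3), it does not involve $V_T$.

### D. State Observer and Controller Development

A *plan* consists of relay inputs $u_0^j$ and the following data for each explorer:

- a feedforward input $\bar u_i$ on $[0,t[H])$, with effects $\bar v_i^j$;
- *anchors* $\xi_i^j\in\mathbb R^m$ and *centers* $c_i^j\in\mathbb R^m$ for $1\le j\le H$, with $\xi_i^0\triangleq x_i(0)$.

A plan determines the sets $S^j$ and the *tubes*

$$X_i^0\triangleq\emptyset,\qquad X_i^{j+1}\triangleq\bar A\big((X_i^j\setminus S^j)\cup\{\xi_i^j\}\big)+\bar v_i^j+W_i. \tag{6}$$

A *chain from $a$* is a sequence with $\chi^a=\xi_i^a$ and $\chi^{q+1}\in\bar A\chi^q+\bar v_i^q+W_i$. By (6), $X_i^j$ consists of the points $\chi^j$ of chains from any $a<j$ that satisfy $\chi^q\notin S^q$ for $a<q<j$.

Explorer $i$ starts with $\sigma_i^0=0$ and computes

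$$\delta_i^j\triangleq(I-\Pi)\bar A\sigma_i^{j-1},\qquad \hat x_i^j\triangleq c_i^j+\delta_i^j,\qquad \sigma_i^j\triangleq\begin{cases}x_i^j-\xi_i^j,&\text{if serviced at }j,\\ \delta_i^j,&\text{otherwise.}\end{cases} \tag{7}$$

On $[t[j],t[j+1])$, for $j<H$, it applies

$$u_i\triangleq\bar u_i-\mathcal L\Pi\bar A\sigma_i^j. \tag{8}$$

Thus a serviced explorer steers so that its later sampled positions are those it would have had if it had been found at the anchor. It uses only its own messages.

### E. Metric Temporal Logic (MTL)

We use discrete-time MTL as in [1, Section II-E]. The formula $\phi_1\mathcal U_{\mathcal I}\phi_2$ holds at $j$ if $\phi_2$ holds at some $j'\in j+\mathcal I$ and $\phi_1$ holds on $[j,j')$. The operators $\Diamond_{\mathcal I}$ and $\Box_{\mathcal I}$ mean "at some index" and "at every index" of $j+\mathcal I$.

The practical constraints are an input set $U$ and a formula $\phi_{\mathrm p}$ on the relay trajectory. They apply over a horizon $N\ge H$, which may be infinite. For finite $N$ we use weak satisfaction [17]. Theorem 4 uses only the fact that the relay trajectory determines whether $\phi_{\mathrm p}$ holds.

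### F. Problem Statement

At each index $j\le H$, a *strategy* maps all explorers' messages so far to the relay input $u_0^j$, the explorers' inputs on $[t[j],t[j+1])$, and predictions $\hat x_i^{j+1}$. Later relay inputs may be any causal function of the observations. No linearity or finite memory is required.

**Problem 1.** Given $V_T>0$ and corridors $Z_i^j\subseteq\mathbb R^z$ with $Z_i^H\subseteq G$, find a strategy with the following properties for all admissible disturbances and all $i\in F$.

*Correctness:* The relay inputs lie in $U$ and $\phi_{\mathrm p}$ is satisfied.

*Stability:* $\|\hat x_i^j-x_i^j\|\le V_T$ and $y_i^j\in Z_i^j$ for $1\le j\le H$.

*Approximate Consensus:* $x_i^{H+1}\in\Omega_i$.

Solutions are compared by the worst-case value of the effort $J\triangleq\sum_{j<N}\|u_0^j\|$. The corridors let the user hold the explorers to their routes. No relation between $V_T$ and $R$ is imposed.

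**Definition 2.** A plan is *valid* if its relay inputs satisfy Correctness and, for all $i\in F$ and $1\le j\le H$,

$$\|x-c_i^j\|\le V_T\ \text{ for all }x\in X_i^j\cup\{\xi_i^j\},\qquad CX_i^j\subseteq Z_i^j. \tag{9}$$

## III. Stability and Consensus Analysis

In this section, we first determine how long an explorer can be left unattended, and then analyze (7) and (8). Theorems 1 and 2 do not need Assumption 1. They concern one explorer, so we drop the index $i$. Their constants may depend on all fixed data, but not on $\bar d$, $n$ or the strategy.

At time $t$ after a service, the disturbance has displaced the explorer by
$$\varepsilon(t)\triangleq C\int_0^te^{A(t-s)}d(s)\,ds.$$

**Definition 3.** A *sweep* $p_0,\dots,p_{K-1}\in\mathbb R^z$ is *$n$-complete* if, for each $a\in\{1,\dots,n\}$ and each admissible $d$, some $q<K$ satisfies $\|\varepsilon(t[a+q])-p_q\|\le R-\eta$.

Suppose the relay agent returns within $n$ periods and follows these offsets from the undisturbed position with tolerance $\eta$. Then it services the explorer. The *single visit* $K=1$, $p_0=0$ is $n$-complete exactly when $r(t[n])\le R-\eta$.

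We distinguish two cases, according to the observable eigenvalues of $(A,C)$.

*Case 1:* Their largest real part $\lambda$ is positive.

*Case 2:* Each is zero or has negative real part.

In Case 2, $Ce^{At}=\Psi(t)+E(t)$, where $\Psi$ is a polynomial of degree less than $m$, and $E$ and $\dot E$ decay exponentially. Choose orthonormal coordinates on $\mathbb R^z$ adapted to the nested subspaces $\{c:\deg(c^{\mathrm T}\Psi)<\nu\}$, $\nu=0,\dots,m$. Let row $\Psi_l$ have degree $\nu_l-1$, with $\nu_l=0$ for a zero row, and order the rows so that $\nu_1\ge\dots\ge\nu_z$.

Nonzero rows of equal degree have linearly independent leading coefficients. Otherwise a nonzero combination of their basis vectors would lie in the preceding subspace, to which it is orthogonal. Define

$$\mu_l\triangleq\nu_1+\dots+\nu_l,\qquad \alpha\triangleq\min\Big\{\frac{l}{\mu_l-1}:\ \mu_l\ge2\Big\}, \tag{10}$$

with $\mu_0=0$, and with $\alpha=\infty$ if $\mu_z\le1$.

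**Theorem 1.** *In Case 1, the single visit is $n$-complete for some $n$ with $nT_s=(1-o(1))\lambda^{-1}\ln(1/\bar d)$ as $\bar d\to0$.*

*In Case 2, fix $\theta\in(0,1]$ and $0<h\le(R-\eta)/(2\sqrt z)$. There is $\beta_1\in(0,1)$ such that, whenever $\bar d\le\beta_1$ and $1/\beta_1\le n\le\beta_1\bar d^{-\alpha}$, an $n$-complete sweep exists with $K\le\theta n$ and $\|p_{q+1}-p_q\|=h$.*

*Proof:* In Case 1, $r(t)\le b\bar d(1+t)^me^{\lambda t}$ for a constant $b$. This bound tends to zero at $t=\lambda^{-1}\big(\ln(1/\bar d)-(m+1)\ln\ln(1/\bar d)\big)$, which proves the claim.

In Case 2, we have $\dot\varepsilon(t)=Cd(t)+\int_0^t(\dot\Psi+\dot E)(t-s)d(s)\,ds$ almost everywhere. Hence there is a constant $b$ such that, on $[0,t[2n]]$,

$$|\varepsilon_l|\le b\bar dn^{\nu_l}\ \text{ for all }l,\qquad T_s|\dot\varepsilon_l|\le b\bar dn^{\nu_l-1}\ \text{ if }\nu_l\ge1. \tag{11}$$

Let $M_l\triangleq\lfloor b\bar dn^{\nu_l}/h\rfloor$, so that $|\varepsilon_l|<(M_l+1)h$. The sweep traverses the grid $h\prod_l\{-M_l,\dots,M_l\}$ in back-and-forth order, with steps of length $h$ and a nondecreasing first coordinate. The points with first coordinate $gh$ form *layer $g$*. Each layer has $L=K/(2M_1+1)$ points.

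We first bound the length. Since $\nu_l$ is nonincreasing,
$$\frac Kn\le\frac{(1+2b/h)^z}{n}\prod_{l=1}^z\max(1,\bar dn^{\nu_l})=(1+2b/h)^z\max_{0\le l\le z}\bar d^{\,l}n^{\mu_l-1}.$$
Take $\beta_1\triangleq\theta(1+2b/h)^{-z}$. The term with $l=0$ is $1/n\le\beta_1$. A term with $l\ge1$ and $\mu_l\le1$ is at most $\bar d\le\beta_1$. A term with $\mu_l\ge2$ is at most $\beta_1^{\mu_l-1}\bar d^{\,l-\alpha(\mu_l-1)}\le\beta_1$. Therefore $K\le\theta n$, and a sweep begun at $a\le n$ ends before index $2n$.

Next, no coordinate of $\varepsilon$ changes by more than $h$ within $L$ periods. For $\nu_l\ge1$, (11) bounds the change by
$$Lb\bar dn^{\nu_1-1}\le L(M_1+1)h/n\le Kh/n\le h.$$
For $\nu_l=0$, the change is at most $2b\bar d\le h$.

Let $a_g$ be the index at which layer $g$ begins, and put $f(g)\triangleq\varepsilon_1(t[a_g])-gh$. Then
$$f(-M_1)>-h,\qquad f(M_1)<h,\qquad f(g+1)\ge f(g)-2h.$$
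The first $g$ with $f(g)<h$ therefore has $|f(g)|\le h$. Some point of that layer is within $h$ of $\varepsilon(t[a_g])$ in every coordinate. When the sweep reaches this point, each coordinate of $\varepsilon$ has moved by at most $h$. The distance is then at most $2h\sqrt z\le R-\eta$. ∎

The sweep can thus be made as slow as desired relative to the explorer's route, and it can occupy any prescribed fraction of the dwell time. Next, we show that no strategy achieves a larger order.

**Theorem 2.** *Suppose that the explorer's state is known at index $0$ and that no service is possible at indices $1,\dots,n-1$. Suppose that service follows (4) at every index $j\ge n$, with no other feedback. There is a constant $\beta_2$ such that the following holds for all small $\bar d$. If*

- *$nT_s\ge\lambda^{-1}\ln(1/\bar d)+\beta_2$ in Case 1, or*
- *$n\ge\beta_2\bar d^{-\alpha}$ in Case 2 with $\alpha<\infty$,*

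*then for every strategy there is an admissible disturbance under which the explorer is never serviced again and $\|C\hat x^j-y^j\|\to\infty$. This holds even if the relay agent can move arbitrarily fast.*

*Proof:* Set the other explorers' disturbances to zero, and give the strategy silence from this explorer forever. This fixes the relay positions, the predictions and the explorer's input. Let $\tilde y^j$ be the undisturbed position under that input. If $\tilde y^j+\varepsilon(t[j])$ avoids both balls in (4) for all $j\ge n$, then by induction the silent history is the actual one.

We will construct a random admissible disturbance and numbers $\pi_j$ such that, for every $j\ge n$ and every ball $\mathcal B$ of radius $\varrho$,

$$\Pr\big(\varepsilon(t[j])\in\mathcal B\big)\le(1+\varrho)^z\pi_j,\qquad \sum_{j\ge n}\pi_j\le\tfrac14\big(1+\max(R,R_f)\big)^{-z}. \tag{12}$$

By the union bound, the explorer is then never serviced with probability at least $1/2$. Applying the Borel–Cantelli lemma for each integer $\varrho$ shows that $\|\tilde y^j+\varepsilon(t[j])-C\hat x^j\|\to\infty$ almost surely. So (12) proves the theorem.

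In Case 1, an observable eigenvalue $\lambda+\mathrm i\omega$ gives $x^\circ\in\mathbb C^m$ with $Ce^{At}x^\circ=e^{(\lambda+\mathrm i\omega)t}Cx^\circ\ne0$. Let $d(s)=\bar d\,\mathrm{Re}(\zeta e^{As}x^\circ)$ on $[0,T_s]$, and let $d=0$ afterwards. Here $\zeta$ is uniform on a fixed complex disk about $0$, small enough for $d$ to be admissible. For $t\ge T_s$,
$$\varepsilon(t)=\bar dT_s\,\mathrm{Re}\big(\zeta e^{(\lambda+\mathrm i\omega)t}Cx^\circ\big).$$
By rotational symmetry, a coordinate in which $Cx^\circ$ is nonzero has density $O(e^{-\lambda t}/\bar d)$. We can thus take $\pi_j=O(e^{-\lambda t[j]}/\bar d)$. The sum in (12) is $O(e^{-\lambda\beta_2})$, which is small enough for large $\beta_2$.

In Case 2, let $l_*$ attain the minimum in (10). Then $\nu_{l_*}\ge1$, since otherwise $l_*-1$ would give a smaller ratio. Let $\mathcal P$ be the space of $\mathbb R^m$-valued polynomials of degree less than $m$ on $[1,2]$, with the $L^2$ inner product. Draw $f_0,f_1,\dots$ independently and uniformly from $\{f\in\mathcal P:\max_s\|f(s)\|\le1\}$. Put $d(t)=\bar df_q(2^{-q}t)$ on $[2^q,2^{q+1})$, and $d=0$ on $[0,1)$.

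For $t\ge2$, write $t=2^q\vartheta$ with $\vartheta\in[2,4)$, and condition on all the polynomials except $f_q$. For $l\le l_*$,
$$\varepsilon_l(t)=\text{const}+\bar d\,2^{q\nu_l}(T_{q,\vartheta}f_q)_l,$$
where
$$(T_{q,\vartheta}f)_l\triangleq2^{-q(\nu_l-1)}\int_1^2(\Psi_l+E_l)\big(2^q(\vartheta-s)\big)f(s)\,ds.$$
Let $\psi_l$ be the leading coefficient of $\Psi_l$. The lower-order terms and $E_l$ contribute $O(2^{-q})$. So, uniformly in $\vartheta\in[2,4]$, the map $T_{q,\vartheta}$ converges to
$$f\mapsto\Big(\int_1^2(\vartheta-s)^{\nu_l-1}\psi_lf(s)\,ds\Big)_{l\le l_*}.$$
The functions $(\vartheta-s)^{\nu_l-1}\psi_l^{\mathrm T}$ lie in $\mathcal P$. They are linearly independent, because leading coefficients of equal degree are. Hence the limit map is onto $\mathbb R^{l_*}$ for every $\vartheta$. By compactness, the $l_*$ singular values of $T_{q,\vartheta}$ are bounded away from zero for large $q$.

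Since $f_q$ is uniform on a fixed bounded convex body, $T_{q,\vartheta}f_q$ then has a uniformly bounded density. A ball of radius $\varrho$ confines each coordinate to an interval of length $2\varrho$, and $2^q>t/4$. For small $\bar d$, every $j\ge n$ gives a large $q$, so we can take
$$\pi_j=O\big(\bar d^{-l_*}j^{-\mu_{l_*}}\big).$$
The sum over $j\ge n$ is $O(\bar d^{-l_*}n^{1-\mu_{l_*}})=O(\beta_2^{1-\mu_{l_*}})$. Thus (12) holds for large $\beta_2$. ∎

**Remark 1.** If each of the $z$ coordinates is a chain of $\nu$ integrators and $\nu z\ge2$, then $\alpha=z/(\nu z-1)$. Single visits attain only the exponent $1/\nu$. The value $\alpha=2$ for planar single integrators agrees with the scaling known from [11], [12].

For consensus we need the Lyapunov estimate behind [1, Theorem 3]. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $P$. Put $\|e\|_P\triangleq(e^{\mathrm T}Pe)^{1/2}$, $\gamma\triangleq k/(2\lambda_{\max})$, and
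$$\rho_i(V)\triangleq2\bar d_i\|P\|+2V\|PBB^{\mathrm T}P\|+2\|PA\|\|x_g\|,\qquad \Lambda_i(V)\triangleq\frac{\lambda_{\max}\rho_i(V)}{\lambda_{\min}k}.$$
The constants $\Lambda(\rho)$ and $\Lambda(\rho^*)$ of [1] are $\Lambda_i(V_T)$ and $\Lambda_i(0)$.

**Lemma 1** ([1]). *If $u_i=B^{\mathrm T}P(x_g-\hat x_i)$ and $\|\hat x_i-x_i\|\le V$ on $[0,t)$, then*

$$\|e_i(t)\|_P\le e^{-\gamma t}\|e_i(0)\|_P+(1-e^{-\gamma t})\sqrt{\lambda_{\min}}\,\Lambda_i(V). \tag{13}$$

*Proof:* We have $\dot e_i=(A-BB^{\mathrm T}P)e_i+BB^{\mathrm T}P(\hat x_i-x_i)-Ax_g-d_i$. The Riccati equation gives, almost everywhere,
$$\tfrac{d}{dt}\|e_i\|_P^2\le-k\|e_i\|^2+\rho_i(V)\|e_i\|\le-2\gamma\|e_i\|_P^2+\rho_i(V)\lambda_{\min}^{-1/2}\|e_i\|_P.$$
Integrating the resulting linear inequality for $\|e_i\|_P$ yields (13). ∎

Taking $V=0$ shows that, if $\|C\|\Lambda_i(0)\le R_f$, then

$$\mathcal E\triangleq\big\{x:\|x_g-x\|_P\le\sqrt{\lambda_{\min}}R_f/\|C\|\big\}\subseteq\Omega_i. \tag{14}$$

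We now show that the explorers follow the tubes, whenever and wherever they are serviced.

**Theorem 3.** *Under Assumption 1, a valid plan with (7) and (8) satisfies Stability for every admissible disturbance. Moreover, $\|u_i(t)-\bar u_i(t)\|\le b_0V_T$ for $t<t[H]$, where $b_0$ depends only on $A$, $B$, $\Pi$ and $T_s$.*

*Proof:* We drop the index $i$ and prove by induction that $x^j-\delta^j\in X^j$ for $1\le j\le H$. By (2), (7) and (8),

$$x^{j+1}-\delta^{j+1}=\bar A(x^j-\sigma^j)+\bar v^j+w^j. \tag{15}$$

If $j=0$ or the explorer is serviced at $j$, then $x^j-\sigma^j=\xi^j$. Otherwise $x^j\notin S^j$. Membership in $S^j$ depends only on the position, and $C\delta^j=0$, so $x^j-\sigma^j=x^j-\delta^j\in X^j\setminus S^j$. In both cases, (6) and (15) complete the induction step.

Now (9) gives $\|x^j-\hat x^j\|=\|x^j-\delta^j-c^j\|\le V_T$ and $y^j\in CX^j\subseteq Z^j$.

The difference $\sigma^j-\delta^j$ is either zero or $(x^j-\delta^j)-\xi^j$, so its norm is at most $2V_T$. Hence
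$$\|\sigma^j\|\le2V_T\sum_{q\ge0}\big\|((I-\Pi)\bar A)^q\big\|.$$
Since $\mathcal R$ is $\bar A$-invariant, $((I-\Pi)\bar A)^q=(I-\Pi)\bar A^q$ for $q\ge1$. These matrices decay exponentially, because stabilizability makes $\bar A$ Schur stable on $\mathbb R^m/\mathcal R$. The input bound follows from (8). ∎

## IV. Controller Synthesis with Intermittent Communication and MTL Specifications

In this section, we show that restricting attention to plans loses nothing, and we give ways to compute them. All planning in Algorithm 1 takes place before the mission.

> **Algorithm 1.** Controller synthesis without replanning.
>
> 1. Verify the capture condition and compute a valid plan.
> 2. The relay agent applies the planned inputs and services any explorer in range.
> 3. For $j=0,\dots,H-1$, each explorer applies (7) and (8).
> 4. At index $H$, explorer $i$ applies $\mathcal Lv$, with $v$ given by Definition 1 for $x=x_i^H$.
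> 5. From time $t[H+1]$ on, each explorer applies (5).

**Theorem 4.** *Under Assumption 1, Problem 1 has a solution if and only if the capture condition holds and a valid plan exists. More precisely:*

*(a) If the capture condition holds, Algorithm 1 solves Problem 1 with any valid plan. For every admissible disturbance, $y_i(t)\in G$ for all $t\ge t[H+1]$, and $\limsup_{t\to\infty}\|e_i(t)\|\le\Lambda_i(0)$.*

*(b) If some strategy solves Problem 1, then the capture condition holds, and the relay inputs of one of its runs belong to a valid plan.*

*Consequently, when Problem 1 is solvable, the infimum of $J$ over valid plans equals the infimum of the worst-case $J$ over all solutions.*

*Proof:* (a) The relay trajectory is the planned one in every run, so Correctness holds. Theorem 3 gives Stability. In particular $y_i^H\in G$, so explorer $i$ learns $x_i^H$ and can execute Step 4. This gives $x_i^{H+1}\in\Omega_i$. The explorer then remains in $G$, where the feedback needed for (5) is available. Lemma 1 with $V=0$, started at $t[H+1]$, gives the ultimate bound.

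(b) Fix a solution. We first prove the capture condition. Suppose explorer $i$ reaches $x$ at index $H$ under some input and some admissible $d_i$. Run the solution with the same $d_i$. Let $x'$ be the resulting state at $H$, and let $v'$ be the effect of the next input. The two runs of explorer $i$ differ only in their inputs, so $x-x'\in\mathcal R$. The effect $v'$ is fixed before the next disturbance acts, so $\bar Ax'+v'+W_i\subseteq\Omega_i$. Thus $v=v'-\bar A(x-x')\in\mathcal R$ satisfies Definition 1.

Next, we build a plan from a message history that is silent whenever silence is possible. Put $Y_i^0\triangleq\{x_i(0)\}$, and suppose the messages through index $j<H$ have been chosen. The strategy then determines $u_0^j$, and hence $S^{j+1}$. Take its explorer inputs as $\bar u_i$ on $[t[j],t[j+1])$, and its predictions as $c_i^{j+1}$. Put
$$X_i^{j+1}\triangleq\bar AY_i^j+\bar v_i^j+W_i.$$
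For each $i$, choose the next message as follows.

- If $X_i^{j+1}\not\subseteq S^{j+1}$, the message is silence. Put $Y_i^{j+1}\triangleq X_i^{j+1}\setminus S^{j+1}$, and let $\xi_i^{j+1}$ be any of its points.
- Otherwise, let $\xi_i^{j+1}$ be any point of $X_i^{j+1}$. The message is this point, and $Y_i^{j+1}\triangleq\{\xi_i^{j+1}\}$.

In both cases $Y_i^{j+1}=(X_i^{j+1}\setminus S^{j+1})\cup\{\xi_i^{j+1}\}$. So the sets $X_i^j$ are the tubes (6), and $\xi_i^j\in X_i^j$ for $j\ge1$.

We claim that every tuple in $\prod_iY_i^j$ occurs at index $j$ in a run whose messages through $j$ are the chosen ones. This is clear for $j=0$. Assume it for $j$, and take a tuple in $\prod_iX_i^{j+1}$. Write its entries as $\bar A\chi_i+\bar v_i^j+w_i$, with $\chi_i\in Y_i^j$ and $w_i\in W_i$. Take a run that realizes $(\chi_i)_{i\in F}$, and change its disturbances on $[t[j],t[j+1])$ to produce $(w_i)_{i\in F}$. The new disturbances are admissible, and the messages through $j$ are unchanged. This proves:

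$(\ast)$ Every tuple in $\prod_iX_i^{j+1}$ occurs at index $j+1$ in a run with the chosen messages through $j$.

If the tuple lies in $\prod_iY_i^{j+1}$, its messages at $j+1$ are also the chosen ones. This proves the claim.

In each run in $(\ast)$, the predictions are $c_i^{j+1}$. Since the strategy satisfies Stability in these runs, (9) holds. Finally, the claim for $j=H$ gives a run with the entire chosen history. Use its full relay input sequence in the plan. That sequence satisfies Correctness, so the plan is valid.

The effort of this plan is the effort of one run, so it is at most the strategy's worst-case effort. Together with (a), this proves the equality of the infima. ∎

**Remark 2.** Assumption 1 cannot be deleted. Take one explorer with $\dot x=-x+d$, $y=x$ and $x_g=0$, and an unconstrained single-integrator relay agent. Let $R=V_T=\bar d(1-e^{-T_s})$ and $R_f=2\bar d$, so that $\Omega=G$. Let $Z^j=\mathbb R$ for $j<H$ and $Z^H=G$. Choose $x(0)$ so large that $x^1,x^2\notin G$ in every run, and $H\ge3$ so large that $x^H\in G$ in every run.

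The feedback $y_0^{j+1}=\hat x^{j+1}=e^{-T_s}x^j$ solves Problem 1. If instead $y_0^2$ is fixed in advance, some possible $x^1$ has $e^{-T_s}x^1\ne y_0^2$. Two distinct values of $x^2$ then produce silence. The corresponding values of $x^3$ form a set of diameter greater than $2V_T$, so Stability fails.

We now compare Theorem 4 with [1]. The explorers there use
$$\dot{\hat x}_i=A(\hat x_i-x_g)+Bu_i,\qquad u_i=B^{\mathrm T}P(x_g-\hat x_i).$$
The estimate is set to $x_i$ at time zero and at each *visit*, that is, each index with $\|y_0-C\hat x_i\|\le\eta$. The error $e_{1,i}=\hat x_i-x_i$ obeys $\dot e_{1,i}=Ae_{1,i}-Ax_g-d_i$. By Grönwall's inequality, as in [1, Theorem 1], $\|e_{1,i}\|\le V_T$ for $n_i^\circ$ periods after each reset, where

$$n_i^\circ\triangleq\Big\lfloor\frac1{T_s\|A\|}\ln\Big(1+\frac{V_T\|A\|}{\|A\|\|x_g\|+\bar d_i}\Big)\Big\rfloor. \tag{16}$$

For $A=0$, the expression inside the floor is read as its limit.

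Call a run of this system *successful* if it satisfies Correctness and, for each $i$, $n_i^\circ\ge1$ and any $n_i^\circ$ consecutive indices in $\{1,\dots,H\}$ contain a visit. This is the consequence of (H1) on which the proof in [1] relies. That proof takes visits to be at most $n_i^\circ$ periods apart, and takes them to continue until the explorers are permanently in $G$.

**Corollary 1.** *Let Assumption 1, (H2) and (H3) hold, and let $H$ satisfy*
$$e^{-\gamma t[H]}\|e_i(0)\|_P\le\sqrt{\lambda_{\min}}\big(R_f/\|C\|-\Lambda_i(V_T)\big)\quad\text{for all }i\in F.$$
*Let $Z_i^j$ be the set of positions of the states that obey (13) at $t[j]$ with $V=V_T$. If the system of [1] has a successful run for one admissible disturbance, then Algorithm 1, with a plan that uses the relay inputs of this run, solves Problem 1 for all admissible disturbances. The predicted positions $C\hat x_i^j$ also equal those of this run.*

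*Proof:* The choice of $H$ gives $Z_i^H\subseteq C\mathcal E\subseteq G$. Let $\bar u_i$ be the run's input, $\xi_i^j$ its state, and $c_i^j$ its estimate just before $t[j]$.

Consider a chain from $a<H$. Let $a'$ be the last reset at or before $a$. Let $a''$ be the first visit in $(a,H]$, or $H$ if there is none. Then $a''-a'\le n_i^\circ$.

The run up to $t[a]$, followed by the chain, is a trajectory under an admissible disturbance. No reset occurs strictly between $t[a']$ and $t[a'']$, so the run's estimate and input are also those of this trajectory. Its estimation error is therefore at most $V_T$ on $[0,t[a''])$. Thus $\|\chi^j-c_i^j\|\le V_T$ for $a<j\le a''$, and Lemma 1 gives $C\chi^j\in Z_i^j$ for these $j$.

If $a''$ is a visit, (H2) gives $\chi^{a''}\in S^{a''}$, so the chain contributes to no later tube. The anchors satisfy the same error bound. Hence the plan is valid. Also $C\hat x_i^j=Cc_i^j$, because $C\delta_i^j=0$.

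For the capture condition, consider the explorer of [1] with a reset at every index. Since $n_i^\circ\ge1$, (13) and (14) place it in $\Omega_i$ at index $H+1$ for every disturbance. Its last input is fixed at $t[H]$. The first paragraph of the proof of Theorem 4(b) now applies. ∎

The longer dwell times of Theorem 1 can be used through a single deterministic MTL problem. For each explorer, choose an undisturbed route $\bar x_i$ from $x_i(0)$, with input $\bar u_i$ and position $\bar y_i$. Choose also an $n_i$-complete sweep $(p_{i,q})_{q<K_i}$. For $H_0\ge0$, define

$$\phi_{\mathrm m}\triangleq\bigwedge_{i\in F}\Box_{[0,H_0]}\Diamond_{[1,n_i]}\bigwedge_{q<K_i}\Diamond_{[q,q]}\big(\|y_0-\bar y_i-p_{i,q}\|\le\eta\big). \tag{17}$$

**Corollary 2.** *Let $H=H_0+\max_i(n_i+K_i)$ and $\tau_i=t[n_i+K_i-1]$. Suppose that, for each $i$:*

- *$\|\bar y_i^j-Cx_g\|+r_i(T_s)\le R_f$ for $H_0<j\le H$;*
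- *$\|w\|\le V_T$ for all $w\in W_i(\tau_i)$;*
- *$Z_i^j\supseteq\bar y_i^j+CW_i(\tau_i)$ for $j<H$, and $Z_i^H=G$.*

*Then any relay inputs in $U$ that satisfy $\phi_{\mathrm m}\wedge\phi_{\mathrm p}$ form a valid plan with $\xi_i^j=c_i^j=\bar x_i^j$.*

*Proof:* A chain from $a$ has $\chi^j-\bar x_i^j\in W_i(t[j-a])$.

If $a\le H_0$, then (17) starts a sweep between indices $a+1$ and $a+n_i$. By completeness and the triangle inequality, the chain lies in $S^j$ for some $j$ with $a<j\le a+n_i+K_i-1<H$. It contributes to no later tube.

If $a>H_0$, then $C\chi^{a+1}\in G$, so the chain contributes only to $X_i^{a+1}$.

Hence $X_i^j\subseteq\bar x_i^j+W_i(\tau_i)$ for all $j$, and $CX_i^H\subseteq G$. This gives (9). ∎

The only unknowns in Corollary 2 are the relay inputs. For finite $N$, the mixed-integer encodings of [1], [4] apply, and the program is solved once.

Finally, for finite $N$, one finite program searches over all plans up to any tolerance $0<\Delta<\min(R,R_f,V_T)$. The *tightened problem* reduces $R$, $R_f$ and $V_T$ by $\Delta$ and keeps $\Omega_i$. Its corridors consist of the points whose closed $\Delta$-ball lies in $Z_i^j$. Choose a finite net $W_i'\subseteq W_i$ with covering radius at most
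$$\Delta\Big/\Big(\max(1,\|C\|)\sum_{q<H}\|\bar A^q\|\Big).$$

For a chain, let $\mathrm{safe}$ mean that $\chi^j$ satisfies the tightened version of (9). Let $\mathrm{hit}$ mean that $\chi^j$ lies in the tightened $S^j$. The program requires Correctness and $\|\xi_i^j-c_i^j\|\le V_T$. For every chain from every $a<H$ with disturbance terms in $W_i'$, it also requires

$$\mathrm{safe}\ \mathcal U_{[0,H-a-1]}\ (\mathrm{safe}\wedge\mathrm{hit})\quad\text{at index }a+1. \tag{18}$$

Each chain is affine in the unknowns $\xi_i^a$ and $\bar v_i^j\in\mathcal R$. The number of chains is linear in $Q$ but exponential in $H$.

**Corollary 3.** *Every feasible point of this program gives a valid plan. If the tightened problem has a solution with worst-case effort $J'$, then the program has a feasible point with effort at most $J'$.*

*Proof:* Every chain is within $\Delta$, in state and in position, of a chain built from the net. At the index where the latter fulfills (18), the former lies in $S^j$. Up to and including that index, the former satisfies (9). This proves validity.

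Conversely, the construction in Theorem 4(b), which does not use Assumption 1, gives a plan that is valid for the tightened data and has effort at most $J'$. Each of its chains is safe up to and including its first hit. That hit occurs by index $H$, because the tightened last corridor lies in the tightened goal region. Hence (18) holds. ∎

## V. Implementation

We evaluate the conditions for the explorers in the case study of [1]. The numbers come from the formulas above. We report no simulation and make no claim about feasibility for a particular quadrotor.

The three explorers are planar double integrators, so Assumption 1 holds. We let the disturbance act on all four states, as in (1). The parameters are $x_g=0$, $k=0.1$, $R=R_f=5$, $\eta=4$, $T_s=0.5$, and $(\bar d_1,\bar d_2,\bar d_3)=(0.04,0.03,0.02)$.

The Riccati solution has $\lambda_{\min}\approx0.1122$, $\lambda_{\max}\approx0.6448$ and $\|PBB^{\mathrm T}P\|\approx0.3236$. Hence
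$$\Lambda_i(V_T)\approx74.1\,\bar d_i+37.2\,V_T.$$
The value $V_T=1$ used in [1] gives $\Lambda_i(V_T)>38>R_f$. So (H3) fails, and [1, Theorem 4] does not cover these parameters. To restore (H3), $V_T$ must be below about $0.055$, $0.075$ and $0.095$ for the three explorers.

The capture condition does hold. Since $\Lambda_i(0)<3$, (14) shows that $\Omega_i$ contains the ball of radius $2$ about the origin. The set $W_i$ lies in the ball of radius $0.04(e^{0.5}-1)<0.03$.

Equation (3) becomes
$$r_i(t)=\tfrac12\bar d_i\big(t\sqrt{1+t^2}+\operatorname{arsinh}t\big).$$
Table I compares the resulting dwell times. Its last row uses Corollary 2 with $r_i(t[n_i])\le R-\eta=1$.

**Table I.** Dwell times in sampling periods.

| Condition | $\bar d_1=0.04$ | $\bar d_2=0.03$ | $\bar d_3=0.02$ |
|---|---|---|---|
| (16), with (H3) enforced for each explorer | 1 | 2 | 3 |
| (16), with $V_T=1$, where (H3) fails | 6 | 7 | 7 |
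| Corollary 2, with single visits | 13 | 15 | 19 |

The gap widens as $\bar d\to0$. Condition (16) grows like $\ln(1/\bar d)$, and single visits allow order $\bar d^{-1/2}$. Here $(\nu_1,\nu_2,\nu_3)=(2,2,0)$, so $\alpha=2/3$. With a correspondingly larger error bound and wider corridors, sweeps allow order $\bar d^{-2/3}$. By Theorem 2, no strategy with sampled communication allows a larger order.

## VI. Conclusion

For explorers with controllable positions and unconstrained inputs, we gave necessary and sufficient conditions for the relay-explorer problem with sampled communication. Replanning the relay trajectory improves neither solvability nor worst-case relay effort, so the online feasibility assumption of [1] is not needed. We also determined the order of the maximum dwell time in Cases 1 and 2. The order remains open when the largest real part of the observable eigenvalues is zero and one of them is a nonzero imaginary number. It also remains to determine how much replanning can gain when the explorers' inputs saturate.
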